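# Single-Play Learning in Analytic Second-Order Mean Field Games: Asynchronous Replanning and Logarithmic Nash Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N$-agent mean field game on a torus that is played once, over a fixed horizon. Each agent knows only its own dynamics, cost and state, and starts from an arbitrary forecast of the aggregate. Populations revise their forecasts asynchronously, using noisy samples of local statistics and a public record of times and actors. We assume nondegenerate idiosyncratic noise, time-independent smoothing couplings, and analytic dependence on the momentum and the aggregate. Every statistic must be sampled by some population, with gaps and errors polynomially small in $N$. For each $\gamma>0$ we construct one forecasting rule, independent of the game, under which best responding to the current forecast is an $O((\log N)^{-1+\gamma})$-Nash equilibrium of the entire game, learning period included. No monotonicity, potential structure, uniqueness or short horizon is required. For monotone games with aggregate-independent drift, a rule tuned to the regularity constants attains $O(1/\log N)$. A monotone example with one uncontrolled population shows that this order cannot be improved, even with exact continuous observation. If the noise may vanish, or if analyticity is weakened to smoothness, the gap need not tend to zero.

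**Keywords.** mean field games, asynchronous replanning, incomplete information, learning in games, analytic continuation, approximate Nash equilibrium

**MSC codes.** 91A16, 49N80, 91A26, 35Q89

## 1. Introduction

We consider several populations of heterogeneous agents who control diffusions and interact through aggregate statistics. Nobody knows the initial distribution or the other agents' coefficients. Each agent holds a forecast of the aggregate path and executes the feedback that is optimal against it. At exogenous opportunities, a population reads some of the statistics and may replace its forecast. The game is never restarted, so every cost incurred while learning counts.

Jin, Yao and Zhang [16] analyze asynchronous replanning in a two-population linear–quadratic game with known coefficients. They recover the opponent's state and plan under a kernel condition, and they prove convergence of accumulating revisions under a spectral condition. Their limit is an equilibrium restarted from the state reached. They make no $\varepsilon$-Nash claim for the process, and they leave noisy and sampled observations open.

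This raises two questions. Can replanning from local aggregate observations make the whole of a single play approximately Nash, in a nonlinear game and without conditions of those two kinds? If so, how much does the missing information cost?

We answer both for a class of analytic second-order games. The central object is the response map $\Phi$, which sends a forecast $P$ to the mean aggregate path produced when all agents optimize against $P$. Its fixed points are the mean field equilibria. One evaluation of $\Phi$ seems to consume the entire play. We show that a vanishing initial part of one play suffices to approximate $\Phi$ uniformly on a set containing an equilibrium.

**Information in short trials.** While an analytic forecast is held fixed, the mean aggregate is holomorphic in time, on a domain that opens like a half-plane at the revision time. Observing it to polynomial precision for a time of order $1/\log N$ therefore determines its whole future to any fixed accuracy (Lemma 3.2). The map $\Phi$ is also holomorphic in the forecast. As a result, the number of trials needed to reach accuracy $\varepsilon$ grows like an arbitrarily small power of $1/\varepsilon$ (Lemma 3.3).

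**Replanning and the Nash gap.** The populations share a list of candidate forecasts. They try a few of them briefly, then discard those that some population's readings refute. Under the regularity and sampling conditions of Assumptions 2.1 and 2.2, Theorem 5.2 and Corollary 5.3 give, for every $\gamma>0$, one rule with

$$
\operatorname{Gap}\le C(\log N)^{-1+\gamma}
$$

for all large $N$. The bound is uniform in the agents' types and initial states, and it holds against deviators who know both. The rule uses no information about the game. Each population may observe only its own aggregate, and with a single population no public record is needed. In monotone games with aggregate-independent drift, fixing one parameter according to the regularity constants improves the bound to $C/\log N$.

**Optimality.** A hidden crowd may need a time of order $1/\log N$ to diffuse into view. Theorem 6.1 turns this delay into a lower bound $c/\log N$ in a monotone example with an uncontrolled population. The worst-case exponent is therefore exactly one: an equilibrium can be learned almost as soon as the first information can arrive. The same theorem shows that neither the noise nor the analyticity can simply be dropped.

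**Related work.** The classical construction of approximate Nash equilibria [5, 12, 18] uses the model and the initial law, and gives a gap that is polynomially small in $N$. Bertucci [3] studies an unknown distribution under a common prior, and derives a master equation when payments are observed. Erroneous initial information in linear–quadratic games is treated in [15, 16]. We take the exogenous opportunities, local observations and time–actor record from [16]. Our record entries report rejected candidates, whereas theirs report changed plans. The linear–quadratic model has unbounded data and is not contained in our class.

Fictitious play and related schemes [4, 10, 20] evaluate the whole horizon at each iteration, and their convergence relies on potential, monotone or contractive structure. Learning along one trajectory has been studied for long-run problems [2, 17, 22], and non-rational forecasts in [21]. Self-fulfilling forecasts go back to [9], and are learned from repeated deployments in [23]. Searching for equilibrium by testing candidates is familiar from repeated games [8]. Unique continuation for the mean field game system is proved in [13]. We know of no earlier vanishing Nash gap for a single finite-horizon play of a nonlinear mean field game whose coefficients and initial law are unknown.

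Several tools are borrowed. Complex-time arguments for parabolic equations are classical [7, 11], as is the stability theory of analytic continuation [24, 26]. Lemma 3.3 adapts the Taylor expansion argument of Cohen and DeVore [6] and the maximal-determinant construction of [1]. The staged design follows phased elimination for linear bandits [19]. Random rounding is used as in reproducible learning [14].

**Organization.** Section 2 defines the game and the response map. Section 3 quantifies what short trials reveal. Section 4 constructs the rule, and Section 5 bounds its Nash gap. Section 6 proves the lower bounds. The parabolic estimates are in the appendices.

## 2. Model and forecast response map

### 2.1. The heterogeneous game

The horizon is normalized to $[0,1]$ by rescaling time. Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $c_0$ be the space of real null sequences with norm $|z|=\max_j|z_j|$, and let $\mathbb B$ be its closed unit ball. Agent $i\le N$ starts at an arbitrary $x_i\in\mathbb T^d$ and follows

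$$
dX^i_t=\bigl(a^i_t+b_i(X^i_t,Z(t))\bigr)dt+\sqrt{2\nu_i}\,dW^i_t,
\qquad Z(t)=\frac1N\sum_{i=1}^N\phi_i(X^i_t),
\tag{2.1}
$$

where $\phi_i=(\phi_{ij})_{j\ge1}$ takes values in $\mathbb B$. The $W^i$ are independent Brownian motions for a filtration $\mathbb F$. The coordinates $Z_j$ are called *statistics*. Agent $i$ pays

$$
J_i=\mathbb E\Bigl[\int_0^1\bigl(L_i(a^i_t)+f_i(X^i_t,Z(t))\bigr)dt+g_i(X^i_1,Z(1))\Bigr].
$$

Here $L_i:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. We put $H_i(p)=\inf_a\{a\cdot p+L_i(a)\}$.

**Assumption 2.1 (Analytic second-order data).** There are constants $\Gamma_n$, $n\ge1$, such that for all $i$ and $n$:

1. $\Gamma_1^{-1}\le\nu_i\le\Gamma_1$.
2. $H_i$ is finite. It extends holomorphically, with modulus at most $\Gamma_n$, to the complex $\Gamma_n^{-1}$-neighborhood of $\{p\in\mathbb R^d:|p|\le n\}$.
3. The map $z\mapsto(b_i,f_i,g_i)(\cdot,z)$ extends holomorphically to the complex $\Gamma_n^{-1}$-neighborhood of $\mathbb B$, with values in $C^n(\mathbb T^d)$ of norm at most $\Gamma_n$.
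4. $\|\phi_{ij}\|_{C^n}\le\Gamma_nj^{-n}$ for all $j$.

Quadratic control costs and finitely many smooth statistics are allowed. So are the usual nonlocal couplings $F(x,(\rho*m)(x))$, with $\rho$ smooth and $F$ real analytic. Indeed, splitting each Fourier coefficient of $\rho$ into two factors gives $\rho(x-y)=\sum_je_j(x)\phi_j(y)$, where both sequences decay rapidly in every $C^n$.

### 2.2. Forecasts and local observations

A *forecast* is an element of $\mathcal X=C([0,1];\mathbb B)$, with supremum norm $\|\cdot\|$. For $P\in\mathcal X$, let $u_i^P$ solve

$$
-\partial_tu=\nu_i\Delta u+H_i(\nabla u)+b_i(x,P(t))\cdot\nabla u+f_i(x,P(t)),
\qquad u(1)=g_i(\cdot,P(1)).
\tag{2.2}
$$

The optimal feedback against $P$ is $\alpha_i^P=\nabla H_i(\nabla u_i^P)$. At time $t$, agent $i$ holds an *active forecast* $P^{i,t}\in\mathcal X$ and uses the control $\alpha_i^{P^{i,t}}(t,X_t^i)$. The initial forecasts are arbitrary and may differ between agents.

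The agents are divided into populations $\mathcal P_1,\dots,\mathcal P_M$.

**Assumption 2.2 (Opportunities and readings).** Fix $\beta\in(0,\frac12]$. Population $m$ has a finite deterministic set of opportunities, not revealed in advance, which meets every subinterval of $[0,1]$ of length $N^{-\beta}$. At an opportunity $t$ it reads $Z_j(t)+e_{m,t,j}$ for $j$ in a set $S_m$, where $\bigcup_mS_m=\mathbb N$. The errors are adapted and satisfy $\mathbb E|e_{m,t,j}|\le N^{-\beta}$, whatever controls are used.

For example, $S_m$ may consist of the statistics generated by $\mathcal P_m$ itself, while its costs and dynamics depend on all the statistics.

At an opportunity, a population may replace the active forecast of all its members. It may also post a *notice*, which enters a public record as a time and an actor. A *forecasting rule* bases these decisions only on $N$, $\beta$, the clock, the population's own readings, the record, and private random numbers. These numbers are $\mathcal F_0$-measurable.

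The *Nash gap* is

$$
\operatorname{Gap}=\max_i\sup_a\,\bigl(J_i-J_i(a)\bigr).
$$

Here $J_i(a)$ is agent $i$'s cost when it uses an arbitrary $\mathbb F$-progressive control $a$ with integrable paths, while all other agents continue to follow the rule. The deviation may depend on all the coefficients and initial states. Its effect on later readings and forecasts is included.

Throughout, $r\ge13$ is a fixed integer. Constants $C$ depend only on $d$, $(\Gamma_n)$, $M$ and $r$.

### 2.3. Mean-field plays

Given deterministic active forecasts that change finitely often, the associated *mean-field play* is the solution of

$$
d\bar X_t^i=\bigl(\alpha_i^{P^{i,t}}(t,\bar X_t^i)+b_i(\bar X_t^i,\bar Z(t))\bigr)dt+\sqrt{2\nu_i}\,dW_t^i,
\qquad \bar Z(t)=\frac1N\sum_i\mathbb E\phi_i(\bar X_t^i),
$$

with $\bar X_0^i=x_i$. When every active forecast is always $P$, we write $\bar Z=\Phi(P)$. The *residual* of $P$ is $\operatorname{res}(P)=\|\Phi(P)-P\|$.

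**Proposition 2.3 (Response estimates).** *Under Assumption 2.1, the following hold uniformly in $N$ and in the initial states.*

*(a) Equation (2.2) has a unique classical solution. For every $n$, both $u_i^P$ and $\partial_tu_i^P$ are uniformly bounded in $C^n(\mathbb T^d)$.*

*(b) For each $P\in\mathcal X$, the map $\Phi$ extends to a holomorphic map, bounded by $C$, on the complex ball of radius $1/C$ about $P$. Moreover,*

$$
\|\nabla u_i^P-\nabla u_i^{P'}\|_\infty+\|\Phi(P)-\Phi(P')\|\le C\|P-P'\|.
\tag{2.3}
$$

*(c) In every mean-field play, $\bar Z$ is $C$-Lipschitz in time and*

$$
\|\bar Z-\Phi(P)\|\le C\int_0^1\max_i\|P^{i,t}-P\|\,dt
\qquad\text{for all }P\in\mathcal X.
\tag{2.4}
$$

The proof is in Appendices A and B.

Define the instantaneous regret $R_i(a,p)=L_i(a)+a\cdot p-H_i(p)\ge0$. For $a,p,p'$ in bounded sets,

$$
C^{-1}|a-\nabla H_i(p)|^2\le R_i(a,p),
\qquad R_i(\nabla H_i(p'),p)\le C|p-p'|^2.
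\tag{2.5}
$$

For the first inequality, use $L_i(a)\ge H_i(q)-a\cdot q$ at $q=p+\sigma(\nabla H_i(p)-a)$, with a small fixed $\sigma>0$. For the second, the left side equals $H_i(p')+\nabla H_i(p')\cdot(p-p')-H_i(p)$.

Let $Y$ be an $\mathcal F_0$-measurable forecast taking finitely many values. Since $L_i(a)\ge|a|-C$, every control of finite cost is integrable. Itô's formula for $u_i^Y(t,X_t^i)$ then gives

$$
\Bigl|J_i(a)-\mathbb Eu_i^Y(0,x_i)-\mathbb E\int_0^1R_i\bigl(a_t,\nabla u_i^Y(t,X_t^i)\bigr)dt\Bigr|
\le C\sup_t\mathbb E|Z(t)-Y(t)|.
\tag{2.6}
$$

The error comes only from replacing $Z$ by $Y$ in $b_i$, $f_i$ and $g_i$.

## 3. Information carried by short trials

### 3.1. Analytic forecasts and responses

Let $\Omega(\tau,\ell)$ be the union of the open complex discs that have a diameter $[a,a+\ell]\subset[\tau,1]$. This domain is convex and symmetric about the real axis, and it increases with $\ell$.

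Fix an integer $A\ge2$ and put $B=e^A$. Constants $K$ depend only on $A$, $r$ and $\beta$, and never on the game. We use three classes, which are also independent of the game.

- $\mathcal K$ consists of the forecasts $P$ such that, for every $j$, $\|P_j\|_{C^r}\le Aj^{-r}$ and $P_j$ extends holomorphically to $\Omega(0,1/A)$ with $|P_j'|\le Aj^{-r}$.
- For $\tau\le\frac12$, $\mathcal E_\tau$ consists of the real functions $F$ with $\|F\|_{C^r[\tau,1]}\le B$ that extend holomorphically to $\Omega(\tau,1/B)$ with $|F|\le B$.
- $\mathcal H$ consists of the functions $F:\mathcal K\to\mathbb R$ with the following property. On the complex ball of radius $1/B$ about any point of $\mathcal K$, some holomorphic function bounded by $B$ agrees with $F$ at the points of $\mathcal K$.

**Proposition 3.1 (Analytic structure of responses).** *Under Assumption 2.1, there is $A_0$, depending only on $d$, $(\Gamma_n)$ and $r$, such that the following hold for all $A\ge A_0$.*

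*(a) $\Phi$ has a fixed point in $\mathcal K$.*

*(b) Suppose that, in a mean-field play, all active forecasts equal $P\in\mathcal K$ from a time $\tau\le\frac12$ on. Then $\bar Z_j|_{[\tau,1]}\in\mathcal E_\tau$ for every $j$, and*

$$
|\bar Z(t\vee\tau)-\Phi(P)(t)|\le B\tau,\qquad 0\le t\le1.
$$

*(c) Every function $P\mapsto\Phi(P)_j(t)$ belongs to $\mathcal H$ and is bounded by $B/j$. The map $\Phi$ is $B$-Lipschitz.*

The proof is in Appendix B.

### 3.2. Extrapolation in time

**Lemma 3.2 (One short trial).** *There is $K_0=K_0(A,r)$ with the following property. Let $F_1,F_2\in\mathcal E_\tau$, and let $h,\lambda>0$ with $\tau+h\le\frac12$. If $|F_1-F_2|\le2Be^{-\lambda}$ on $[\tau,\tau+h]$, then*

$$
\sup_{[\tau,1]}|F_1-F_2|\le K_0(h\lambda)^{-r/2}.
$$

*Proof.* Put $F=(F_1-F_2)/(2B)$ and $\ell=1/B$. Let $w$ map $\Omega(\tau,\ell)$ conformally onto the right half-plane, taking $(\tau,1)$ increasingly onto $(0,\infty)$. If $a<t<a+\ell$ and $[a,a+\ell]\subset[\tau,1]$, the Schwarz–Pick lemma on the corresponding disc gives

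$$
\frac{w'(t)}{w(t)}\le\frac1{t-a}+\frac1{a+\ell-t}.
$$

Choose the disc centered at $t$ when possible, and an end disc otherwise. This yields $(\log w)'(t)\le(t-\tau)^{-1}+(1-t)^{-1}+4B$. With $w_1=w(\tau+h)$, integration gives

$$
w_1/w(t)\ge e^{-4B}h(1-t),\qquad \tau+h<t<1.
$$

The map $w\mapsto(w^2-w_1^2)^{1/2}$ takes the half-plane slit along $(0,w_1]$ onto the half-plane, and takes the slit to $[-iw_1,iw_1]$. The harmonic measure of the slit at $w(t)$ is therefore $\omega=\frac2\pi\arcsin(w_1/w(t))$.

The two-constants theorem [24] bounds a holomorphic function by $e^{-\lambda\omega}$ if it is bounded by $1$ everywhere and by $e^{-\lambda}$ on a boundary set of harmonic measure $\omega$. Hence

$$
|F(t)|\le e^{-ch\lambda(1-t)}\quad\text{on }[\tau,1],\qquad c=\tfrac2\pi e^{-4B}.
$$

It remains to treat times near $1$. Put $\sigma=(h\lambda)^{-1/2}$. We may assume $(r+1)\sigma\le\frac12$, since otherwise the claim follows from $|F|\le1$. On $[\tau,1-\sigma]$ we have $|F|\le e^{-c/\sigma}$. For $t>1-\sigma$, the points $t-\sigma,\dots,t-r\sigma$ lie in that interval, and the $r$th backward difference of $F$ with step $\sigma$ has modulus at most $\sigma^r$. Thus $|F(t)|\le2^re^{-c/\sigma}+\sigma^r\le K\sigma^r$. ∎

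### 3.3. Interpolation across forecasts

**Lemma 3.3 (Few trials suffice).** *There is $K_1=K_1(A,r)\ge1$ with the following property. For every nonempty finite $\mathcal L\subset\mathcal K$ and every $\varepsilon\in(0,1]$, there are a nonempty set $\mathcal D\subset\mathcal L$ with $|\mathcal D|\le K_1\varepsilon^{-4/r}$ and weights $\omega_Q:\mathcal L\to[-1,1]$ such that*

$$
\Bigl|F(P)-\sum_{Q\in\mathcal D}\omega_Q(P)F(Q)\Bigr|\le\frac\varepsilon3
\qquad\text{for all }F\in\mathcal H,\ P\in\mathcal L.
$$

*Proof.* *Step 1: coordinates.* For $\iota=(j,n)$ with $j\ge1$ and $n\ge0$, let $e_\iota$ be the path whose $j$th coordinate is the Chebyshev polynomial $T_n(2t-1)$ and whose other coordinates vanish. Put $v_\iota=2j(n+1)$. Every $P\in\mathcal K$ has an expansion $\sum_\iota c_\iota(P)e_\iota$. Integrating by parts $r$ times in the Fourier coefficients of $\theta\mapsto P_j((1+\cos\theta)/2)$ gives $|c_\iota(P)|\le Kv_\iota^{-r}$.

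Since $\sum_\iota v_\iota^{-2}<\infty$, the set $\mathcal K$ is totally bounded for the distance

$$
\sum_\iota v_\iota^{r-2}|c_\iota(P)-c_\iota(P')|.
$$

Partition it into at most $K$ cells of diameter less than $1/B$.

*Step 2: a small approximating space.* Fix a point $P^0$ in a cell. For $P$ in that cell, put $y_\iota=c_\iota(P)-c_\iota(P^0)$. For a finite index set $I$, the function

$$
\zeta\longmapsto F\Bigl(P^0+\sum_{\iota\in I}\zeta_\iota y_\iota e_\iota\Bigr)
$$

is holomorphic and bounded by $B$ on the polydisc $|\zeta_\iota|\le v_\iota^{r-2}$. Its Taylor coefficients have the form $F_{\mathbf k}y^{\mathbf k}$, with $F_{\mathbf k}$ independent of $P$ and $I$. Cauchy's estimate gives

$$
|F_{\mathbf k}y^{\mathbf k}|\le B(v^{\mathbf k})^{2-r}.
$$

Summing over all finitely supported multi-indices, we also have

$$
\Sigma:=\sum_{\mathbf k}(v^{\mathbf k})^{-2}=\prod_\iota(1-v_\iota^{-2})^{-1}<\infty.
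$$

Setting $\zeta_\iota=1$ and letting $I$ increase, we obtain $F(P)=\sum_{\mathbf k}F_{\mathbf k}y^{\mathbf k}$.

For $U\ge1$, at most $\Sigma U^2$ multi-indices satisfy $v^{\mathbf k}\le U$. The others contribute at most $B\Sigma U^{4-r}$. Let $V$ be the real space of functions on $\mathcal L$ spanned by the retained monomials, each multiplied by the indicator of its cell. Then $V$ is independent of $F$, has dimension $D\le KU^2$, and approximates every $F\in\mathcal H$ within $B\Sigma U^{4-r}$.

*Step 3: interpolation points.* Choose $D$ points of $\mathcal L$ that maximize the absolute determinant of the evaluation matrix of a basis of $V$. By Cramer's rule, the associated Lagrange functions $\omega_Q$ are bounded by $1$. Interpolation is exact on $V$, so its error on $\mathcal H$ is at most

$$
(1+D)B\Sigma U^{4-r}\le KU^{6-r}\le KU^{-r/2}.
$$

Take $U$ to be a sufficiently large multiple of $\varepsilon^{-2/r}$. ∎

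## 4. Asynchronous replanning by elimination

### 4.1. The forecasting rule

Set

$$
\Lambda=\log N,\qquad \delta=N^{-\beta/6},\qquad
\varepsilon_k=2^{-k},\qquad k_*=\lceil\tfrac12\log_2\Lambda\rceil,\qquad
\varepsilon_*=\varepsilon_{k_*}.
$$

Thus $\frac12\Lambda^{-1/2}<\varepsilon_*\le\Lambda^{-1/2}$. Choose $K_2\ge1$ with $K_0(K_2\beta/7)^{-r/2}\le1/(3K_1)$. Let $h_k$ be the least multiple of $\delta$ that is at least $K_2\varepsilon_k^{-4/r}/\Lambda$.

The initial list $\mathcal L_0\subset\mathcal K$ is an ordered $\eta$-net of $\mathcal K$, with $\eta=\varepsilon_*/(B+1)$. Only $K\eta^{-1/r}$ coordinates matter at this accuracy. Each ranges over a bounded Lipschitz class, whose metric entropy is at most $K/\eta$. We may therefore take

$$
\log|\mathcal L_0|\le K\Lambda^{(1+1/r)/2}.
$$

Time is divided into *slots* $(l\delta,(l+1)\delta)$. Each population acts at its first opportunity in each slot. The rule $\mathsf R_A$ runs stages $k=1,\dots,k_*$. In stage $k$, let $\mathcal D_k$ and $\omega_Q$ be given by Lemma 3.3 for $(\mathcal L_{k-1},\varepsilon_k)$.

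*Trials.* For each $Q\in\mathcal D_k$ in turn, all populations adopt $Q$ during one slot, which ends at a time $\tau_Q$. They keep it for a further time $h_k$. In each slot of that period, population $m$ stores its readings of the statistics $j\in S_m$ with $j\le\Lambda$. A reading $y$ is stored as

$$
\delta\lfloor y/\delta+\theta\rfloor,
$$

where the offsets $\theta$, one for each population, slot and statistic, are independent and uniform on $[0,1]$.

*Estimation.* For each trial $Q$ and each such $j$, population $m$ chooses a function $F_{Q,j}^m\in\mathcal E_{\tau_Q}$ that is within $\delta$ of the stored readings. It takes zero if no such function exists. It then sets

$$
\widehat\Phi^m(P)_j(t)=\sum_{Q\in\mathcal D_k}\omega_Q(P)\,F^m_{Q,j}(t\vee\tau_Q),
\qquad P\in\mathcal L_{k-1}.
$$

*Elimination.* One slot is allotted to each $P\in\mathcal L_{k-1}$. In that slot, population $m$ posts a notice if $\|\widehat\Phi^m(P)_j-P_j\|_\infty>2\varepsilon_k$ for some $j\in S_m$ with $j\le\Lambda$. The list $\mathcal L_k$ consists of the candidates that received no notice. If there are none, we put $\mathcal L_k=\mathcal L_{k-1}$.

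In the slot after the last stage, everyone permanently adopts the first element $P^{\mathrm{fin}}$ of $\mathcal L_{k_*}$. All selections are fixed in advance as functions of their inputs, so the populations always hold the same lists.

For large $N$ we have $|\mathcal L_0|\delta\le1/\Lambda$. Hence

$$
\text{stage }k\text{ lasts at most }K\varepsilon_k^{-8/r}/\Lambda,
\tag{4.1}
$$

and the rule finishes by a deterministic time $t_*=K\Lambda^{4/r-1}$. Since $6/r<\frac12$, there is $N_A$, depending only on $A$, $r$ and $\beta$, such that for $N\ge N_A$ we have $k_*\ge3$ and

$$
\begin{gathered}
|\mathcal L_0|\le e^{\Lambda^{3/4}},\qquad
\delta e^{\Lambda^{3/4}}\le\Lambda^{-2},\qquad
\log\frac1{2\delta}\ge\frac{\beta\Lambda}7,\\
\frac{2B}\Lambda\le\varepsilon_*,\qquad
3BK_1\varepsilon_*^{-4/r}t_*\le\varepsilon_*.
\end{gathered}
\tag{4.2}
$$

In particular, $t_*\le\varepsilon_*\le\frac12$.

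### 4.2. The ideal process

For fixed offsets, the *ideal process* is the mean-field play obtained by feeding the rule the exact values $\bar Z_j(t)$ as readings. The rounding is retained. The process is defined recursively over the finitely many opportunities.

**Proposition 4.1 (Elimination).** *Suppose that Assumptions 2.1 and 2.2 hold, that $A\ge A_0$, and that $N\ge N_A$. Then, for every choice of offsets, the ideal process satisfies*

$$
\operatorname{res}(P)\le3\varepsilon_k\qquad\text{for all }P\in\mathcal L_k,\quad 1\le k\le k_*.
$$

*Proof.* Consider a trial $Q$ in stage $k$, and write $\tau=\tau_Q$. Let $z^Q$ be the aggregate of the mean-field play that follows the ideal process until $\tau$ and keeps $Q$ thereafter. It coincides with $\bar Z$ up to time $\tau+h_k$.

By Proposition 3.1(b), $z_j^Q$ is an admissible fit. The chosen fit $F_{Q,j}^m$ therefore differs from it by at most $2\delta$ at the reading times. Both functions are $B$-Lipschitz, so they differ by at most $4B\delta$ on $[\tau,\tau+h_k]$. Lemma 3.2, with $\lambda=\log(1/(2\delta))$, gives

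$$
\sup_{[\tau,1]}|F^m_{Q,j}-z_j^Q|\le K_0(K_2\beta/7)^{-r/2}\varepsilon_k^2\le\frac{\varepsilon_k^2}{3K_1}.
$$

Proposition 3.1(b) also gives $|z_j^Q(t\vee\tau)-\Phi(Q)_j(t)|\le Bt_*$. This term accounts for the displacement caused by all earlier play. By Proposition 3.1(c), Lemma 3.3 and (4.2),

$$
\|\widehat\Phi^m(P)_j-\Phi(P)_j\|_\infty
\le\frac{\varepsilon_k}3+K_1\varepsilon_k^{-4/r}\Bigl(\frac{\varepsilon_k^2}{3K_1}+Bt_*\Bigr)
\le\varepsilon_k.
\tag{4.3}
$$

By Proposition 3.1(a) and (c), the net $\mathcal L_0$ contains a forecast with residual at most $\varepsilon_*$. By (4.3), this forecast never receives a notice. The convention for an empty list is therefore never used.

Now let $P\in\mathcal L_k$. Each coordinate $j\le\Lambda$ has passed some population's test, so its residual is at most $3\varepsilon_k$. Each coordinate $j>\Lambda$ has residual at most $2B/\Lambda\le\varepsilon_*$. ∎

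### 4.3. An error bound for monotone games

We say that the game has an *error bound with constant $\kappa$* if $\Phi$ has a fixed point $P^*$ such that

$$
\|P-P^*\|\le\kappa\operatorname{res}(P)\qquad\text{for all }P\in\mathcal X.
$$

For a vector $\mu=(\mu_i)$ of probability measures, put $z[\mu]=N^{-1}\sum_i\langle\mu_i,\phi_i\rangle$. The game is *monotone* if the drifts $b_i$ do not depend on $z$ and, for $F=f$ and $F=g$,

$$
\sum_i\int\bigl(F_i(x,z[\mu])-F_i(x,z[\mu'])\bigr)(\mu_i-\mu_i')(dx)\ge0
\qquad\text{for all }\mu,\mu'.
$$

The next result is a quantitative form of the Lasry–Lions uniqueness argument [18].

**Proposition 4.2 (Monotonicity gives an error bound).** *A monotone game satisfying Assumption 2.1 has an error bound with $\kappa\le C$.*

*Proof.* Let $P^*$ be a fixed point. Given $P\in\mathcal X$, put $Y=\Phi(P)$ and $\eta=\|Y-P\|$. Let $c(P;Y')$ be the agents' average cost when they use the feedbacks $\alpha_i^P$ and the aggregate is replaced by a path $Y'$. Their states $X^{i,P}$ do not depend on $Y'$. The calculation behind (2.6) gives

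$$
c(P;Y')-c(Y';Y')=\frac1N\sum_i\mathbb E\int_0^1R_i(\alpha_i^P,\nabla u_i^{Y'})(t,X_t^{i,P})\,dt.
$$

Monotonicity, optimality, (2.3) and (2.5) imply

$$
c(P;P^*)-c(P^*;P^*)\le c(P;Y)-c(P^*;Y)\le c(P;Y)-c(Y;Y)\le C\eta^2.
$$

The lower bound in (2.5) now yields

$$
\frac1N\sum_i\mathbb E\int_0^1|\alpha_i^P-\alpha_i^{P^*}|^2(t,X_t^{i,P})\,dt\le C\eta^2.
$$

Since $\alpha_i^{P^*}+b_i$ is Lipschitz in $x$, Gronwall's inequality gives $N^{-1}\sum_i\mathbb E|X_t^{i,P}-X_t^{i,P^*}|\le C\eta$. Hence $\|Y-P^*\|\le C\eta$, and so $\|P-P^*\|\le C\eta$. ∎

## 5. Finite-population robustness and the Nash gap

The rule is discontinuous in its readings. When there are several equilibria, a single agent might hope to change which one is selected. Random rounding makes this unlikely.

Bars now refer to the ideal process with the same offsets as the actual process. Its aggregate $\bar Z$ is $\mathcal F_0$-measurable and takes finitely many values.

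**Lemma 5.1 (Agreement under deviations).** *Suppose that Assumptions 2.1 and 2.2 hold and that $N\ge N_A$. Let all agents except possibly agent $i$ follow $\mathsf R_A$, and let $\sigma$ be the first time at which a stored reading differs from its ideal value. Then, uniformly in agent $i$'s control,*

$$
\mathbb P(\sigma<\infty)+\sup_t\mathbb E|Z(t)-\bar Z(t)|\le C/\Lambda.
$$

*Proof.* Drive both processes by the same Brownian motions, and lift the states to $\mathbb R^d$. Given the offsets, the ideal states are independent. Summing the standard deviations of the coordinates shows that

$$
\xi(t):=\Bigl|\frac1N\sum_{i'}\phi_{i'}(\bar X_t^{i'})-\bar Z(t)\Bigr|
\quad\text{satisfies}\quad\mathbb E\xi(t)\le CN^{-1/2}.
$$

Before $\sigma$, the two processes have the same records and forecasts. Put $D(t)=\max_{i'\ne i}|X_t^{i'}-\bar X_t^{i'}|$. For $t\le\sigma$ we have, pathwise,

$$
D(t)\le C\int_0^t\bigl(D+|Z-\bar Z|\bigr)ds,
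\qquad |Z(t)-\bar Z(t)|\le CD(t)+\frac2N+\xi(t).
$$

Gronwall's inequality gives

$$
\mathbb E\bigl[\mathbf 1_{\{t\le\sigma\}}|Z(t)-\bar Z(t)|\bigr]\le CN^{-1/2}\le C\delta^6.
\tag{5.1}
$$

There are at most $C\Lambda/\delta$ possible stored readings. Each has a deterministic time $t$, a statistic $j$ and an offset $\theta$. A first disagreement at this reading requires one of two events.

- We have $t\le\sigma$, and the unrounded reading differs from $\bar Z_j(t)$ by more than $\delta^3$. By (5.1), Assumption 2.2 and Markov's inequality, this has probability at most $C\delta^3$.
- The number $\bar Z_j(t)/\delta+\theta$ is within $\delta^2$ of an integer. Since $\bar Z_j(t)$ depends only on offsets used before $t$, this has probability at most $2\delta^2$.

Thus $\mathbb P(\sigma<\infty)\le C\Lambda\delta\le C/\Lambda$. The bound on the aggregates follows from (5.1) and $|Z-\bar Z|\le2$. ∎

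**Theorem 5.2 (Approximate equilibrium in a single play).** *Fix $r\ge13$ and $\beta\in(0,\frac12]$. For each $A$ there is $K_A\ge1$, depending only on $A$, $r$ and $\beta$, with the following property. Suppose that Assumptions 2.1 and 2.2 hold, that $A\ge A_0$, and that $N\ge N_A$. Then the rule $\mathsf R_A$ satisfies the following for all initial states and initial forecasts.*

*(i) Each population revises at most $K_A(\log N)^{2/r}$ times, and never after time $K_A(\log N)^{-1+4/r}$. Moreover,*

$$
\operatorname{Gap}\le CK_A(\log N)^{-1+4/r},
\qquad
\sup_t\mathbb E|Z(t)-P^{\mathrm{fin}}(t)|\le C(\log N)^{-1/2}.
$$

*(ii) If the game has an error bound with constant $\kappa$, then*

$$
\operatorname{Gap}\le\frac{C(1+\kappa)^2K_A}{\log N}.
$$

*In particular, $\operatorname{Gap}\le CK_A/\log N$ in every monotone game.*

*Proof.* *Step 1: reduction to the ideal process.* Apply (2.6) with $Y=\bar Z$. Since $R_i\ge0$, Lemma 5.1 shows that every deviation costs at least

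$$
\mathbb Eu_i^{\bar Z}(0,x_i)-C/\Lambda.
$$

The first term does not depend on the deviation. For the prescribed control, (2.3) and (2.5) bound the regret integrand in (2.6) by $C\|P^{i,t}-\bar Z\|^2$. This quantity is bounded, and $P^{i,t}=\bar P^{i,t}$ unless $\sigma<\infty$. Hence

$$
\operatorname{Gap}\le C\,\mathbb E\int_0^1\max_i\|\bar P^{i,t}-\bar Z\|^2dt+\frac C\Lambda.
$$

By (2.4) and Jensen's inequality, every forecast $P$, which may depend on the offsets, therefore satisfies

$$
\operatorname{Gap}\le C\,\mathbb E\Bigl[\int_0^1\max_i\|\bar P^{i,t}-P\|^2dt+\operatorname{res}(P)^2\Bigr]+\frac C\Lambda.
\tag{5.2}
$$

*Step 2: general games.* Take $P=\bar P^{\mathrm{fin}}$ in (5.2). The integral is at most $4t_*$, and Proposition 4.1 gives $\operatorname{res}(P)^2\le9/\Lambda$. This proves the bound on the gap in (i).

By (2.4), we also have $\|\bar Z-\bar P^{\mathrm{fin}}\|\le Ct_*+3\varepsilon_*\le C\Lambda^{-1/2}$. Lemma 5.1 transfers this estimate to the actual process. The number of revisions is at most $1+\sum_kK_1\varepsilon_k^{-4/r}\le K\Lambda^{2/r}$, and all of them occur by time $t_*$.

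*Step 3: games with an error bound.* Take $P=P^*$ in (5.2). During a stage $k\ge3$, every active forecast belongs to $\mathcal L_{k-2}$. By Proposition 4.1, it lies within $12\kappa\varepsilon_k$ of $P^*$. During the first two stages, the distance is at most $2\le8\varepsilon_k$. After the last stage, it is at most $6\kappa\varepsilon_*$. By (4.1), the integral in (5.2) is at most

$$
\frac{K(1+\kappa)^2}\Lambda\sum_{k\ge1}\varepsilon_k^{2-8/r}+\frac{36\kappa^2}\Lambda.
$$

The series converges. Proposition 4.2 gives the last assertion. ∎

The parameter $A$ is the only prior information used by the rule, and it can be removed.

**Corollary 5.3 (A game-independent rule).** *For every $\gamma>0$ and $\beta\in(0,\frac12]$, there is one forecasting rule with the following property. For every $d$, $M$ and $(\Gamma_n)$, there are $C$ and $N_0$ such that, in every game with $N\ge N_0$ agents satisfying Assumptions 2.1 and 2.2,*

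$$
\operatorname{Gap}\le C(\log N)^{-1+\gamma}.
$$

*Each population revises at most $(\log N)^\gamma$ times and posts at most $N^{o(1)}$ notices, all by time $(\log N)^{-1+\gamma}$.*

*Proof.* Choose $r\ge13$ with $4/r\le\gamma/2$. Let $A(N)$ be the largest integer $A\in[2,N]$ such that $N_A\le N$ and $K_A\le\Lambda^{\gamma/2}$. Use $\mathsf R_{A(N)}$, and make no revisions if there is no such integer.

The numbers $N_A$ and $K_A$ do not depend on the game, so neither does $A(N)$. Since $A(N)\to\infty$, Theorem 5.2 applies for all large $N$. By (4.2), each population posts at most $k_*e^{\Lambda^{3/4}}$ notices. ∎

## 6. A lower bound and two counterexamples

In this section $d=1$, $N$ is even, and there are two populations of equal size. Population $2$ is uncontrolled: its control cost is zero at $a=0$ and infinite elsewhere, so its Hamiltonian vanishes. We compare two games, labeled $+$ and $-$, with the same first population.

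A profile is *observation-based* if the controls of $\mathcal P_1$ are given in both games by the same nonanticipative functionals of the Brownian motions of $\mathcal P_1$, the exact path of the statistics generated by $\mathcal P_2$, and independent randomization. The functionals may be designed with full knowledge of both games. Every forecasting rule with exact readings, started from the same forecasts in both games, produces such a profile.

**Theorem 6.1 (Cost of missing information).** *In each case below there are a constant $c>0$ and a pair of games, with coefficients independent of $N$, such that every observation-based profile satisfies the stated bound for all large even $N$.*

*(a) The games are monotone, satisfy Assumption 2.1, and differ only in the initial position of $\mathcal P_2$. Then $\max_\pm\operatorname{Gap}_\pm\ge c/\log N$.*

*(b) The games satisfy Assumption 2.1, except that $\nu_i=0$ on $\mathcal P_2$. Then $\max_\pm\operatorname{Gap}_\pm\ge c$.*

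*(c) The games satisfy Assumption 2.1, except that the drift of $\mathcal P_2$ is only $C^\infty$ in the aggregate. Then $\max_\pm\operatorname{Gap}_\pm\ge c$.*

*Proof.* In all three cases, the agents of $\mathcal P_1$ start at $0$ and have

$$
\nu=\tfrac12,\qquad L(a)=\tfrac12a^2,\qquad b=f=0,\qquad
g=z_1\sin x,\qquad\phi=(0,\sin x,0,\dots).
$$

The motion of $\mathcal P_2$ will not depend on $\mathcal P_1$.

*Step 1: the cost of an unknown sign.* Suppose that, for a small fixed $\zeta>0$,

$$
\mathbb E|Z_1^\pm(1)\mp\zeta|\le CN^{-1/2}.
\tag{6.1}
$$

Suppose also that, when the two games are driven by the same noises, the statistics of $\mathcal P_2$ agree on $[0,h]$ with probability at least $\frac34$. We claim that there are $c,h_0>0$, depending only on $\zeta$, such that

$$
\max_\pm\operatorname{Gap}_\pm\ge ch-CN^{-1/2}\qquad\text{if }h\le h_0.
\tag{6.2}
$$

The value functions for the terminal costs $\pm\zeta\sin x$ are

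$$
u^\pm(t,x)=-\log\mathbb E\exp\bigl(\mp\zeta\sin(x+W_{1-t})\bigr).
$$

Their feedbacks $\alpha^\pm=-\partial_xu^\pm$ satisfy $\alpha^\pm(0,0)=\mp\zeta e^{-1/2}+O(\zeta^2)$. Thus $|\alpha^+-\alpha^-|$ is bounded below on a neighborhood of $(0,0)$.

Fix an agent of $\mathcal P_1$. In the game $\pm$, put

$$
I_\pm=\mathbb E\int_0^1|a_t-\alpha^\pm(t,X_t)|^2dt.
$$

Itô's formula and (6.1), applied to its control and to the deviation $\alpha^\pm$, give $\operatorname{Gap}_\pm\ge\frac12I_\pm-CN^{-1/2}$. We may assume $I_+\le1$. In the game $+$,

$$
\mathbb E\sup_{t\le h}|X_t|\le\mathbb E\sup_{t\le h}|W_t|+Ch+\sqrt{hI_+}\le C\sqrt h.
$$

For small $h$, there is therefore an event of probability at least $\frac12$ on which the agent's control and state agree in the two games up to time $h$, and $(t,X_t)$ stays in the above neighborhood. On this event, for $t\le h$,

$$
|a_t-\alpha^+|^2+|a_t-\alpha^-|^2\ge\tfrac12|\alpha^+-\alpha^-|^2\ge c.
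$$

Hence $I_++I_-\ge ch/2$, which proves (6.2).

*Step 2: case (a).* Let $\psi_0\ge0$ be a small smooth bump supported in $(\frac12,\frac32)$, with $\psi_0(1)>0$. Put $\psi(x)=\psi_0(x)-\psi_0(x+\pi)$ on the circle. Give $\mathcal P_2$ the data

$$
\nu=\tfrac12,\qquad b=f=0,\qquad g=-z_2\psi(x),\qquad\phi=(\psi,0,\dots).
$$

The two terminal couplings cancel in the monotonicity sum, so the games are monotone. Start $\mathcal P_2$ at $0$ in the game $+$, and at $\pi$ in the game $-$. Then

$$
Z_1^\pm(t)=\pm\frac1N\sum_{i\in\mathcal P_2}\psi(W_t^i).
$$

Thus (6.1) holds with $\zeta=\frac12\mathbb E\psi(W_1)$. This number is positive, because the heat kernel on the circle decreases with distance.

Since $\psi$ vanishes on $[-\frac12,\frac12]$, both paths $Z_1^\pm$ vanish on $[0,h]$ with probability at least $1-Ne^{-1/(8h)}$. Take $h=1/(16\log N)$ in (6.2).

*Step 3: case (b).* In the same example, set $\nu=0$ and $b=1$ on $\mathcal P_2$. Then $Z_1^\pm(t)=\pm\frac12\psi(t)$, which vanishes up to time $\frac12$. Apply (6.2) with $\zeta=\frac12\psi(1)$ and a fixed $h$.

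*Step 4: case (c).* Let $\chi:\mathbb R\to[0,1]$ be smooth and vanish exactly on $[\frac12e^{-1/4},\infty)$. In both games, start $\mathcal P_2$ at $0$, with

$$
\nu=\tfrac12,\qquad b=\pm\chi(z_3),\qquad f=g=0,\qquad
\phi=(\eta\sin x,0,\cos x,0,\dots),
$$

where $\eta>0$ is small. Its states are $W_t^i\pm\vartheta(t)$, with $\dot\vartheta=\chi(Z_3)$.

By Doob's inequality, $N^{-1}\sum_{i\in\mathcal P_2}(\cos W_t^i,\sin W_t^i)$ differs from $(\frac12e^{-t/2},0)$ by $O(N^{-1/2})$ in expected supremum norm. By Gronwall's inequality, $\vartheta$ is equally close to the solution of

$$
\dot{\bar\vartheta}=\chi\bigl(\tfrac12e^{-t/2}\cos\bar\vartheta\bigr),\qquad\bar\vartheta(0)=0.
$$

This solution has $0<\bar\vartheta(1)\le1$, so (6.1) holds with $\zeta=\frac\eta2e^{-1/2}\sin\bar\vartheta(1)$. With probability tending to one, $\vartheta$ vanishes on $[0,\frac14]$ in both games. Apply (6.2) with a fixed $h$. ∎

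## 7. Conclusion

In analytic second-order games, approximate equilibrium requires neither knowledge of the population nor repetition of the game. Agents need only optimize against forecasts that are revised from sufficiently frequent and accurate local readings. The worst-case Nash gap has logarithmic exponent one, and its order is exactly $1/\log N$ over the monotone games of a sufficiently large regularity class.

These results concern information. The rule is designed, its constants are very large, and we make no claim of computational efficiency. We leave open whether the factor $(\log N)^\gamma$ can be removed for games without an error bound, and whether the same rate is possible for several populations with no public record.

## Appendix A. Real regularity

Let $\mathsf H^s$ denote the complex Sobolev spaces on $\mathbb T^d$. For $0<\operatorname{Re}t\le1$, Fourier series give

$$
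\begin{gathered}
\|e^{t\nu_i\Delta}\|_{\mathsf H^s\to\mathsf H^s}\le1,\qquad
\|e^{t\nu_i\Delta}\|_{\mathsf H^s\to\mathsf H^{s+1}}\le C(\operatorname{Re}t)^{-1/2},\\
\|e^{t\nu_i\Delta}-I\|_{\mathsf H^{s+2}\to\mathsf H^s}\le C|t|.
\end{gathered}
\tag{A.1}
$$

For integers $s>d/2$, the space $\mathsf H^s$ is an algebra, and so it acts by multiplication on $\mathsf H^{-s}$. We also use Moser's estimate $\|G(v)\|_{\mathsf H^s}\le C'(1+\|v\|_{\mathsf H^s})$ for smooth $G$, where $C'$ depends only on $s$, $d$, $\|v\|_\infty$ and local bounds on the derivatives of $G$ [25, Chapter 13]. Put

$$
\mathcal N_i(u,p)=H_i(\nabla u_i)+b_i(\cdot,p)\cdot\nabla u_i+f_i(\cdot,p).
$$

*Proof of Proposition 2.3(a).* For large $s$, Duhamel's formula and (A.1) give a local classical solution of (2.2) in $\mathsf H^{s+1}$. The maximum principle gives uniqueness and $|u|\le C$. The function $w=|\nabla u|^2$ satisfies

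$$
-\partial_tw\le\nu_i\Delta w+(\nabla H_i(\nabla u)+b_i)\cdot\nabla w+C(1+w),
$$

where $C$ involves only the $C^1$ norms of $b_i$ and $f_i$. Hence $|\nabla u|\le C$.

Moser's estimate now gives $\|\mathcal N_i(u,p)\|_{\mathsf H^s}\le C_s(1+\|u_i\|_{\mathsf H^{s+1}})$. By (A.1) and Gronwall's inequality with the kernel $t^{-1/2}$, the solution is global and bounded in $\mathsf H^{s+1}$. Since $s$ is arbitrary, the equation bounds $\partial_tu$ as well. ∎

The drifts of a mean-field play are thus bounded and Lipschitz, so the play exists uniquely by Picard iteration.

**Lemma A.1 (Time derivatives).** *Let $0\le k<r$, and let $P\in\mathcal X$ have $C^k$ norm at most $A'\ge1$. If all active forecasts in a mean-field play equal $P$ on $[\tau,1]$, then*

$$
\|\bar Z_j\|_{C^{k+1}[\tau,1]}\le C(A')^Cj^{-r}.
$$

*Proof.* Cauchy's estimates bound the $z$-derivatives of the coefficients on $\mathbb B$. Differentiating (2.2) repeatedly therefore bounds the first $k+1$ time derivatives of $\alpha_i^P$ polynomially in $A'$, in every spatial $C^n$ norm. For test functions $\chi$, Itô's formula gives

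$$
\frac d{dt}\mathbb E\chi(t,\bar X_t^i)
=\mathbb E\Bigl[\bigl(\partial_t+\nu_i\Delta+(\alpha_i^P+b_i(\cdot,\bar Z(t)))\cdot\nabla\bigr)\chi(t,\bar X_t^i)\Bigr].
\tag{A.2}
$$

Start from $\chi=\phi_{ij}$ and iterate. The $l$th derivative of $\bar Z_j$ is an average of expectations that are linear in the derivatives of $\phi_{ij}$ of order at most $2l$. Their coefficients are polynomials in derivatives of $\alpha_i^P$ and $b_i$, and in derivatives of $\bar Z$ of order less than $l$.

Induction on $l\le k+1$, using Assumption 2.1(4), proves the bound. At each step, the decay in $j$ shows that the derivative exists and is continuous in $c_0$. ∎

## Appendix B. Holomorphic dependence on the forecast and on time

Fix an integer $s>d/2+2$. We regard $u=(u_i)$ as an element of $(\mathsf H^{s+1})^N$ and $\mu=(\mu_i)$ as an element of $(\mathsf H^{-s})^N$, with maximum norms over $i$. The linear map $\mu\mapsto z[\mu]$ is bounded uniformly in $N$. The laws in a mean-field play solve $\partial_t\mu_i=\nu_i\Delta\mu_i+\mathcal M_i(\mu,u)$, where

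$$
\mathcal M_i(\mu,u)=-\operatorname{div}\bigl(\mu_i[\nabla H_i(\nabla u_i)+b_i(\cdot,z[\mu])]\bigr).
$$

Call $(u,\mu,p)$ a *real point* if $u=u^P(t)$ for some $P$ and $t$, the $\mu_i$ are probability measures, and $p\in\mathbb B$. Assumption 2.1, Sobolev embedding and the estimates of Appendix A give a radius $\varrho\ge1/C$ with the following property. On the closed complex $\varrho$-ball about any real point, the maps $\mathcal N$ and $\mathcal M$ are holomorphic, bounded by $C$, and $C$-Lipschitz. They take values in $(\mathsf H^s)^N$ and $(\mathsf H^{-s-1})^N$, respectively. Below, $e^{t\nu\Delta}$ acts componentwise.

*Proof of Proposition 2.3(b).* For a small complex path $Q$, consider the equation

$$
\begin{aligned}
v(t)={}&e^{(1-t)\nu\Delta}\bigl[g(\cdot,(P+Q)(1))-g(\cdot,P(1))\bigr]\\
&+\int_t^1e^{(t'-t)\nu\Delta}\bigl[\mathcal N(u^P+v,P+Q)-\mathcal N(u^P,P)\bigr](t')\,dt'.
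\end{aligned}
$$

Use the norm $\sup_te^{-\lambda(1-t)}\|v(t)\|$ on continuous paths. On the ball of radius $\varrho e^{-\lambda}$, the right side is $C\lambda^{-1/2}$-Lipschitz in $v$. At $v=0$ it has norm at most $C\|Q\|$.

Fix $\lambda$ so that the Lipschitz constant is at most $\frac12$. For $\|Q\|<1/C$, the Picard iterates stay in the ball, are holomorphic in $Q$, and converge uniformly. Their limit satisfies $\|v\|\le C\|Q\|$.

Apply the same argument to the forward equation for the difference of the laws, with weight $e^{-\lambda t}$ and with $v$ as the perturbation. When $P+Q\in\mathcal X$, uniqueness for these locally Lipschitz integral equations identifies the solutions with the real ones. This gives bounded holomorphic extensions of $u^P$ and $\Phi(P)$. Cauchy's estimate and the convexity of $\mathcal X$ give (2.3). ∎

*Proof of Proposition 2.3(c).* The Lipschitz bound follows from (A.2) with $\chi=\phi_{ij}$ and the active feedback in place of $\alpha_i^P$.

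Couple the play with the one in which everybody keeps $P$, whose states are $X^{i,P}$. Put $D(t)=\max_i\mathbb E|\bar X_t^i-X_t^{i,P}|$. Then $|\bar Z(t)-\Phi(P)(t)|\le CD(t)$, and (2.3) gives

$$
D(t)\le C\int_0^t\Bigl(D(t')+\max_i\|P^{i,t'}-P\|\Bigr)dt'.
$$

Gronwall's inequality proves (2.4). ∎

**Lemma B.1 (Complex time).** *There is $c\ge1/C$ such that the following hold.*

*(a) If all active forecasts in a mean-field play equal $P\in\mathcal K$ on $[\tau,1]$, where $\tau\le\frac12$, then $\bar Z$ extends holomorphically to $\Omega(\tau,c/A)$ with $|\bar Z|\le C$.*

*(b) Every fixed point $P^*$ of $\Phi$ extends holomorphically to $\Omega(0,c)$ with $|(P_j^*)'|\le Cj^{-r}$.*

*Proof.* Let $(u^0,\mu^0)$ be the real solution. Let $\mathbb D$ be a disc whose diameter $[a,a']$ has length $\ell$ and lies in the relevant time interval. On bounded holomorphic functions on $\mathbb D$, consider the map

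$$
\begin{aligned}
u(t)&\longmapsto e^{(a'-t)\nu\Delta}u^0(a')+\int_t^{a'}e^{(t'-t)\nu\Delta}\mathcal N(u(t'),p(t'))\,dt',\\
\mu(t)&\longmapsto e^{(t-a)\nu\Delta}\mu^0(a)+\int_a^te^{(t-t')\nu\Delta}\mathcal M(\mu(t'),u(t'))\,dt'.
\end{aligned}
\tag{B.1}
$$

The integrals run along segments. We take $p=P$ in case (a), and $p=z[\mu]$ in case (b).

Work in the ball of radius $\varrho_1$ about the constant pair $(u^0(a'),\mu^0(a))$. Choose $\varrho_1\le\varrho$ so that $|z[\mu]-z[\mu^0(a)]|\le\varrho$ on this ball. In case (a), we have $|P(t)-P(a)|\le A\ell\le\varrho$ on $\mathbb D$ when $\ell=c/A$ and $c$ is small. In both cases, the arguments of $\mathcal N$ and $\mathcal M$ stay within $\varrho$ of a real point. Parametrizing the segments by $[0,1]$ shows that (B.1) preserves holomorphy.

Every $t\in\mathbb D$ satisfies $|t-a|^2<\ell\operatorname{Re}(t-a)$. Therefore

$$
\int_a^t\frac{|dt'|}{\sqrt{\operatorname{Re}(t-t')}}
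=\frac{2|t-a|}{\sqrt{\operatorname{Re}(t-a)}}\le2\sqrt\ell,
$$

and the same bound holds at the endpoint $a'$. By (A.1), the integral terms in (B.1) have size and Lipschitz constant at most $C\sqrt\ell$. The remaining terms are within $C\ell$ of the center of the ball, because $u^0(a')$ is bounded in $\mathsf H^{s+3}$ and probability measures are bounded in $\mathsf H^{2-s}$. For small $\ell$, the map is thus a contraction of the ball.

The same formulas define a contraction on bounded continuous functions on $(a,a')$. The real solution is $C$-Lipschitz in time in the norms used, so it lies in the corresponding ball. It is a fixed point by Duhamel's formula, and hence it is the restriction of the holomorphic fixed point. Extensions on overlapping discs agree by the identity theorem. Applying $z[\cdot]$ gives (a) and the extension in (b).

Finally, the identity

$$
(P_j^*)'=\frac1N\sum_i\bigl(\langle\mu_i,\nu_i\Delta\phi_{ij}\rangle+\langle\mathcal M_i(\mu,u),\phi_{ij}\rangle\bigr)
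$$

extends from the real interval to each disc. Its right side is at most $C\max_i\|\phi_{ij}\|_{\mathsf H^{s+2}}\le Cj^{-r}$ in modulus. ∎

*Proof of Proposition 3.1.* By Lemma A.1 with $k=0$, the set $\Phi(\mathcal X)$ is relatively compact in $\mathcal X$. Since $\Phi$ is continuous, Schauder's theorem gives a fixed point $P^*$. Repeated use of Lemma A.1 gives $\|P_j^*\|_{C^r}\le Cj^{-r}$. Together with Lemma B.1(b), this proves (a) for large $A$.

For large $A$ we also have $CA^C\le B$ and $c/A\ge1/B$. Lemmas A.1 and B.1(a) then give the membership in (b). By Proposition 2.3(c),

$$
|\bar Z(t\vee\tau)-\Phi(P)(t)|\le C\tau\le B\tau.
$$

Part (c) follows from Proposition 2.3(b) and Assumption 2.1(4). ∎
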